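# The Sample Complexity of Distributed Policy Evaluation Under Complementary Behavior Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much experience a network needs to evaluate a policy whose actions are shared out among its agents. The value function is linear in known state features, and all policies are known. If one agent takes every action of the target policy, the required number of samples does not depend on the number of states $S$. Otherwise, no algorithm that sees only features is consistent. When state labels are also available, the required number of samples grows as $S^{1-1/(2q-1)}$, where $q$ is the length of the shortest list of agents that covers every action *twice*. We give an estimator that attains this rate, and a lower bound whose exponent converges to it as the fixed accuracy is made small. The possible exponents are therefore $0,\ 4/5,\ 6/7,\ 8/9,\dots$. The lower bound holds for every discount factor, with a single feature, and even when the pooled state distribution is exactly that of the target policy.

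## I. Introduction

Suppose that several agents explore copies of one Markov decision process and pool their experience to predict the return of a common target policy. Valcarcel Macua, Chen, Zazo and Sayed [1] introduced the diffusion gradient-temporal-difference (GTD) algorithm for this task. Each agent works with state features and corrects for its own behavior by importance weights. A central message of [1] is that the states need only be visited collectively, so the network can succeed when each member is confined to a small territory.

The importance weights, however, are valid only if every agent takes every action that the target takes. Such an agent eventually reaches every state that the target reaches. An agent that is strictly confined must therefore omit some actions. This raises a question: *can the actions, like the states, be shared out among the agents, and at what cost?*

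Call the set of target actions that an agent takes its *repertoire*. Let $q$ be the length of the shortest list of agents, with repetitions allowed, in which every target action belongs to the repertoires of at least two entries. Thus $q=2$ exactly when some repertoire is complete. Let $n^\star(S,\epsilon)$ be the minimax number of samples per agent needed for accuracy $\epsilon$ with $S$ states. We prove that

$$
\lim_{\epsilon\to0}\ \lim_{S\to\infty}\frac{\log n^\star(S,\epsilon)}{\log S}=
\begin{cases}0,& q=2,\\[2pt] 1-\dfrac1{2q-1},& q\ge3,\end{cases}
\tag{1}
$$

where the inner limit may be read as either an upper or a lower limit.

Cooperation therefore does replace individual action coverage, with fewer samples than states, but it forfeits most of the statistical benefit of function approximation. Two agents that split the actions between them need about $S^{6/7}$ samples to learn one scalar.

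Section II explains why feature-based methods fail. Section III presents an estimator, and Section IV proves (1).

### A. Related works

The successors [2], [3] of diffusion GTD retain per-agent importance weights. Joint coverage of state-action pairs is known to suffice for tabular federated Q-learning [4], where every state is sampled. When *action* values are linear in known features, importance weights are unnecessary (see, e.g., [5]). We keep the state features of [1]. Missing actions and multiple logging policies have been studied for bandits [6], [7], where the contexts have a common distribution. Here each agent's state distribution is unknown and depends on its behavior.

The closest lower bounds in reinforcement learning are those of Foster, Krishnamurthy, Simchi-Levi and Xu [8], for realizable action values. They obtain $S^{1/3}$ for data that cover unreachable states. For data generated by policies, their bound is also capped by exponentials of the horizon and of the coverage constant. Bounds exponential in the horizon appear in [9], [10]. Our bound concerns a different model. It grows with $S$ at a fixed horizon, with no shift in the pooled state distribution, and its exponent is attained.

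The closest upper bound is by Zeng, Balakrishnan, Han and Kennedy [11]. In a one-step problem with $S$ covariate values, they show that a homogeneous treatment effect can be estimated from order $\sqrt S$ samples.

We borrow several techniques:

- Estimating a squared Bellman residual from two independent transitions is Baird's double sampling [12].
- Unbiased polynomial statistics on repeated labels, and heavy labels that mask light ones, come from distribution testing. Canonne, Diakonikolas, Kane and Stewart [13] obtain the exponent $6/7$ for binary conditional independence testing in this way.
- Poisson approximation of histograms follows Valiant [14], and moment matching by duality is standard [15].
- Layered value amplification appears in [8], [10].

The new elements are the identification of $q$ (Lemma 1) and a cascade of scales that makes masking compatible with the Bellman equation and with stationarity.

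### B. Notation

For a distribution $d$ we write $\|u\|_{p,d}^p=\sum_sd(s)|u(s)|^p$ and $\|u\|_d=\|u\|_{2,d}$. The Frobenius norm is $\|\cdot\|_F$. For a vector $c$ of nonnegative integers, $|c|=\sum_ic_i$, $c!=\prod_ic_i!$ and $\mu^c=\prod_i\mu_i^{c_i}$. The letter $C$ denotes positive constants that may change between occurrences and never depend on $S$ or on the sample size.

## II. Bellman Residuals and Importance Weights

### A. Value functions

Fix a discount factor $\gamma\in(0,1)$. Rewards may be random. The target policy $\pi$ has an irreducible transition matrix $P^\pi$, stationary distribution $d^\pi$, mean reward $r^\pi$ and value vector $v^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. The feature vectors $x_s$ form the rows of $X$. Agent $k\in\{1,\dots,N\}$ follows a policy $\phi_k$ with stationary distribution $d_k$.

For a transition $(s,a,r,s')$ and a parameter $w$, put

$$
g=\mathrm{col}\{r,\ \gamma x_{s'}-x_s\},\qquad \bar g_s=\mathbb E_\pi[g\mid s],\qquad \tilde w=\mathrm{col}\{1,w\}.
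$$

The Bellman residual $e_w(s)=\bar g_s^\top\tilde w$ satisfies $e_w=(I-\gamma P^\pi)(v^\pi-Xw)$. Since $P^\pi$ is nonexpansive in $\|\cdot\|_{d^\pi}$,

$$
\|v^\pi-Xw\|_{d^\pi}\le(1-\gamma)^{-1}\|e_w\|_{d^\pi}.\tag{2}
$$

### B. Diffusion GTD with missing actions

In [1], agent $k$ weights its samples by $\pi(a|s)/\phi_k(a|s)$, and the network averages the agents' equations with weights $\tau_k$. The pair $(s,a)$ thus receives total weight

$$
\pi(a|s)\sum_{k:\ \phi_k(a|s)>0}\tau_kd_k(s).
$$

When actions are missing, the sum depends on $a$, and the network solves the equations of a distorted policy. Undoing the distortion requires the unknown ratios $d_k(s)/d_l(s)$.

### C. Features do not identify the value

Take two states and two actions, both labeled $1,2$, and the feature $x_s\equiv1$. Action $a$ leads to state $a$ with probability $3/4$. Agent $k$ always takes action $k$, and $\pi$ is uniform. Then $d_1=(3/4,1/4)$, $d_2=(1/4,3/4)$ and $(d_1+d_2)/2=d^\pi$.

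Fix $\sigma\in\{\pm1\}$. Let the reward be $\pm1$, with mean $-\sigma/3$ if $a=s$ and mean $\sigma$ otherwise. The value $v^\pi\equiv\sigma/(3(1-\gamma))$ is exactly representable. Yet in stationarity each agent's reward has mean $\frac34(-\sigma/3)+\frac14\sigma=0$.

Under the independent sampling model of [1], the features, actions and rewards therefore have the same law for both signs. No algorithm based on them is consistent. From now on, the agents may also recognize when two samples come from the same state.

## III. Multi-Agent Learning

Fix $\kappa\ge2$ and $R\ge1$. A list $K=(k_1,\dots,k_q)$ of agents is a *double team at $s$* if every action $a$ with $\pi(a|s)>0$ satisfies $\phi_{k_j}(a|s)\ge\pi(a|s)/\kappa$ for at least two positions $j$. We say that these positions *cover* $a$. Whether a list is a double team can be read off the policies.

For each ordered pair $(a,b)$ of such actions, fix distinct positions $i=i(a,b)$ and $j=j(a,b)$ that cover $a$ and $b$, respectively. Given independent transitions from $s$, one per position, with actions $a_1,\dots,a_q$ and vectors $g_1,\dots,g_q$, define

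$$
Y=\sum_{a,b}\frac{\pi(a|s)\,\mathbb 1\{a_i=a\}}{\phi_{k_i}(a|s)}\cdot\frac{\pi(b|s)\,\mathbb 1\{a_j=b\}}{\phi_{k_j}(b|s)}\;g_ig_j^\top .\tag{3}
$$

Independence gives $\mathbb EY=\bar g_s\bar g_s^\top$. Hence $\tilde w^\top Y\tilde w$ is an unbiased estimate of $e_w(s)^2$. This quantity is nonnegative, so the unknown frequencies of the states cannot cause cancellations.

> **Algorithm 1 (Double-team residual minimization).**
>
> 1. Each agent splits its $n$ samples into $q$ batches of size $n'=\lfloor n/q\rfloor$. The batches are relayed through the connected network.
> 2. For every list $K$ and state $s$ at which $K$ is a double team, let $T_K(s)$ be the minimum over $j$ of the number of visits to $s$ in batch $j$ of agent $k_j$. Otherwise set $T_K(s)=0$.
> 3. For $t=1,\dots,T_K(s)$, evaluate (3) on the $t$-th visit to $s$ in each of these $q$ batches. Let $\widehat Q$ be the sum of the results over $K$, $s$ and $t$.
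> 4. Return a minimizer $\hat w$ of $\tilde w^\top\widehat Q\tilde w$ over $\|w\|\le R$.

## IV. Performance Analysis

### A. Data model

Fix a set $\mathbb A_0$ of $A$ actions and nonempty repertoires $\mathbb A_1,\dots,\mathbb A_N$ whose union is $\mathbb A_0$. The environment may have further actions. Define

$$
q=\min\Big\{|j|:\ j\in\mathbb Z_{\ge0}^N,\ \ j(a)\ge2\ \text{ for all }a\in\mathbb A_0\Big\},\qquad j(a)=\sum_{k:\,a\in\mathbb A_k}j_k,
$$

and put $\alpha=1-1/(2q-1)$.

**Assumption 1.** The agents independently observe $n$ i.i.d. transitions each. Agent $k$ draws $s\sim d_k$ and $a\sim\phi_k(\cdot|s)$.

**Assumption 2.** The target takes only actions in $\mathbb A_0$. For all $k$, $s$ and $a\in\mathbb A_k$, we have $\phi_k(a|s)\ge\pi(a|s)/\kappa$ and $d_k(s)\ge d^\pi(s)/\kappa$.

**Assumption 3.** We have $|r|\le1$, $\|x_s\|\le1$, and $v^\pi=Xw^\star$ for some $\|w^\star\|\le R$.

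Assumption 1 is the sampling model of [1]. Assumption 2 lets every agent see every state, which isolates the effect of missing actions. Theorem 2 relaxes it to allow territories.

An estimator knows $X$, $\gamma$ and all the policies, and it sees all the samples with their state labels. Let $n^\star(S,\epsilon)$ be the least $n$ for which some estimator achieves $\|\hat v-v^\pi\|_{d^\pi}\le\epsilon$ with probability at least $2/3$ on every instance with at most $S$ states. A lower bound on $n^\star$ thus applies to every network topology and protocol.

### B. Networks with a complete repertoire

We begin with the easy case. It uses an $L^p$ argument of the kind found in [16].

**Theorem 1 (One complete agent).** *If $q=2$, then $\sup_Sn^\star(S,\epsilon)<\infty$ for every $\epsilon>0$.*

*Proof.* Let $\mathbb A_k=\mathbb A_0$ and $d=d_k$. Entrywise, $d^\top P^\pi\le\kappa d^\top P^{\phi_k}=\kappa d^\top$. Jensen's inequality then gives $\|P^\pi u\|_{p,d}\le\kappa^{1/p}\|u\|_{p,d}$. Choose an even $p$ with $\gamma\kappa^{1/p}<1$, and for $\|w\|,\|w'\|\le R$ set

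$$
\Gamma(w,w')=\sum_sd(s)\big(x_s^\top(w'-w)\big)^{p-1}e_w(s).
$$

Then $\Gamma(w^\star,\cdot)=0$. With $u=v^\pi-Xw$, Hölder's inequality gives

$$
\Gamma(w,w^\star)\ge(1-\gamma\kappa^{1/p})\|u\|_{p,d}^p.
$$

Let $\widehat\Gamma$ be the importance-weighted sample version of $\Gamma$ computed by agent $k$. It pairs an average of the i.i.d. tensors $(\pi/\phi_k)\,x_s^{\otimes(p-1)}\otimes g$, whose Frobenius norms are bounded, with a tensor of bounded norm. Hence $\Delta=\sup|\widehat\Gamma-\Gamma|$ satisfies $\mathbb E\Delta\le Cn^{-1/2}$.

A minimizer $\hat w$ of $\max_{w'}\widehat\Gamma(w,w')$ obeys $\Gamma(\hat w,w^\star)\le2\Delta$. The claim follows from $\|u\|_{d^\pi}\le\kappa^{1/p}\|u\|_{p,d}$ and Markov's inequality. ∎

### C. Mean-square performance

**Theorem 2 (Upper bound).** *Let Assumptions 1 and 3 hold, and let $n\ge q$. Suppose that every state $s$ has a double team of length $q$ whose members satisfy $d_k(s)\ge d^\pi(s)/\kappa$. The team may depend on $s$ and need not be known. Then Algorithm 1 satisfies*

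$$
\boxed{\ \mathbb E\|X\hat w-v^\pi\|_{d^\pi}^2\le\frac{C}{(1-\gamma)^2}\left[\Big(\frac{S^\alpha}{n}\Big)^{1-\frac1{2q}}+\frac1{\sqrt n}\right]\ }
$$

*where $C$ depends only on $N,q,\kappa,R$. In particular, under Assumption 2, $n^\star(S,\epsilon)=O(S^\alpha\epsilon^{-4})$ for $\epsilon\le1$.*

*Proof.* See Appendix A. ∎

The exponent has a simple origin. If the states are comparably likely, a whole team meets at about $S(n/S)^q$ of them. Frequently visited states can add noise of size $\sqrt n$. The two quantities balance at $n=S^\alpha$.

### D. Minimax lower bound

**Theorem 3 (Lower bound).** *Suppose that $q\ge3$. Fix an integer $L\ge1$ and let $\epsilon_L=\frac{\gamma}{8A}(\gamma/2)^{2L}$. For all sufficiently large $S$,*

$$
\boxed{\ n^\star(S,\epsilon_L)>S^{\alpha-(2/3)^L}\ }
$$

*The bound holds even on instances with one feature, $w^\star=\pm1$, $\kappa=2$, and*

$$
\frac1N\sum_{k=1}^Nd_k=d^\pi.\tag{4}
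$$

*If the repertoires are pairwise disjoint, accuracy $\epsilon_L$ is also unattainable when each agent instead observes a trajectory of length $o(S^{\alpha-(2/3)^L})$ from a prescribed initial state.*

*Proof.* See Appendix B. ∎

Since $n^\star$ is nonincreasing in $\epsilon$, Theorems 1–3 prove (1).

Equation (4) is the condition under which [1] recovers the on-policy solution, so the difficulty is not one of conditioning. In fact, a sample from a randomly chosen agent is a stationary sample of the single policy

$$
\bar\phi(a|s)=\frac{\sum_kd_k(s)\phi_k(a|s)}{\sum_kd_k(s)}.
$$

Under (4), this policy satisfies $\bar\phi\ge\pi/(N\kappa^2)$. If $\bar\phi$ were revealed, Theorem 1 would apply. The entire dependence on $S$ is the price of not knowing it.

## V. Examples

| Repertoires | Fewest agents covering all actions | $q$ | Exponent |
|---|---|---|---|
| Some repertoire is complete | 1 | 2 | $0$ |
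| $\{1,2\},\{2,3\},\{3,1\}$ | 2 | 3 | $4/5$ |
| $\{1\},\{2\}$ | 2 | 4 | $6/7$ |
| $\{k,k+1\}$ modulo $m$, for $m\ge3$ | $\lceil m/2\rceil$ | $m$ | $1-1/(2m-1)$ |
| $N\ge2$ disjoint repertoires | $N$ | $2N$ | $1-1/(4N-1)$ |

The second and third rows show that the ordinary covering number does not determine the exponent. The second row also shows that an agent can lower the exponent without contributing a new action or a new state: with only $\{1,2\}$ and $\{2,3\}$, we would have $q=4$. The fourth row shows that every $q\ge3$ occurs.

## VI. Conclusion

A network can evaluate a policy that none of its members can imitate, but only by matching experience state by state. Its sample complexity is governed by the double-cover number of the repertoires, and the exponent jumps from $0$ to at least $4/5$ when the last complete repertoire is lost.

We have not determined the exact exponent at each fixed accuracy. The lower bound for trajectories is proved only for disjoint repertoires.

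## Appendix A: Proof of Theorem 2

We have $\|g\|^2\le5$. For each pair of positions, at most one term of (3) is nonzero. Hence $\|Y\|_F\le5\kappa^2q^2$.

Fix $K$ and condition on the initial states of all samples. The at most $n'$ matrices $Y$ belonging to $K$ are then independent, so their sum has total conditional variance at most $Cn'$. Its conditional mean is $\sum_sT_K(s)\bar g_s\bar g_s^\top$.

Changing one of the $qn'$ relevant states changes at most two of the numbers $T_K(s)$, each by at most one. It therefore moves the conditional mean by at most $10$ in Frobenius norm. By the Efron–Stein inequality, the conditional mean has total variance at most $50qn'$. Summing over the $N^q$ lists gives

$$
\mathbb E\|\widehat Q-\mathbb E\widehat Q\|_F\le C\sqrt{n'}.
$$

Let $\bar T(s)=\sum_K\mathbb ET_K(s)$ and

$$
J(w)=\tilde w^\top(\mathbb E\widehat Q)\tilde w=\sum_s\bar T(s)e_w(s)^2.
$$

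Since $J(w^\star)=0$ and $\hat w$ minimizes the empirical objective, $J(\hat w)\le2(1+R^2)\|\widehat Q-\mathbb E\widehat Q\|_F$. Thus $\mathbb EJ(\hat w)\le C\sqrt{n'}$.

Put $\lambda_s=n'd^\pi(s)/\kappa$. For the team provided by the hypothesis, $T_K(s)$ stochastically dominates the minimum of $q$ independent binomial variables of mean $\lambda_s$. If $\lambda_s\le8$, each is positive with probability at least $1-e^{-\lambda_s}\ge\lambda_s/9$. If $\lambda_s>8$, each is at least $\lambda_s/2$ with probability at least $1/2$, by Chebyshev's inequality. Therefore

$$
\bar T(s)\ge9^{-q}\min\{\lambda_s,\lambda_s^q\}.
$$

Let $0<\lambda\le1$. The states with $\lambda_s<\lambda$ have total $d^\pi$-mass at most $\kappa S\lambda/n'$. Every other state satisfies $d^\pi(s)\le\kappa9^q\lambda^{1-q}\bar T(s)/n'$. Since $|e_{\hat w}|\le1+2R$,

$$
\mathbb E\|e_{\hat w}\|_{d^\pi}^2\le C\left(\frac{S\lambda}{n'}+\frac{\lambda^{1-q}}{\sqrt{n'}}\right).
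$$

Take $\lambda=\min\{1,(\sqrt{n'}/S)^{1/q}\}$ and apply (2). ∎

## Appendix B: Proof of Theorem 3

We construct instances with $v^\pi=\sigma x$, where the sign $\sigma\in\{\pm1\}$ cannot be detected. Constants may depend on the repertoires, $\gamma$ and $L$. Asymptotic notation refers to $S\to\infty$.

### Step 1: A moment lemma

A *type* is a triple $\zeta=(z,\rho,\beta)\in\mathbb R^N\times\mathbb R^{\mathbb A_0}\times\mathbb R^{\mathbb A_0}$. It is *balanced* if $\sum_a\rho_a=\sum_a\beta_a$. Put

$$
\bar z=\frac1N\sum_kz_k,\qquad y_k=\frac{z_k+\bar z}2.
$$

The map $z\mapsto y$ is a linear bijection, and the average of the $y_k$ is $\bar z$. Below, $y_k$ will measure how often agent $k$ visits a state, while $\sigma\rho_a$ and $\beta_a$ will be the means of $r$ and $x_s-\gamma x_{s'}$ under action $a$.

Call a monomial $y^j\prod_a\rho_a^{i_a}\beta_a^{i'_a}$ *admissible* if

$$
i_a+i'_a\le j(a)\ \text{ for all }a,\qquad\sum_a(i_a+i'_a)\le|j|.
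$$

Its *order* is $|j|$, and it is *odd* if $\sum_ai_a$ is odd. Products of admissible monomials are admissible. Let $\mathcal F$ be the finite set of odd admissible monomials of order less than $q$. None has order zero, and those of order one are the monomials $y_k\rho_a$ with $a\in\mathbb A_k$.

**Lemma 1.** *Let $c_0>0$ and $U=\{z\in(1,2)^N,\ \|\rho\|_\infty<c_0,\ \|\beta\|_\infty<c_0\}$. There are a finite set $Z\subset U$ of balanced types and a constant $C$ with the following property. For any real numbers $(h_f)_{f\in\mathcal F}$ there are weights $0\le\omega_\zeta\le C\max_f|h_f|$ such that*

$$
\sum_{\zeta\in Z}\omega_\zeta f(\zeta)=h_f\qquad\text{for all }f\in\mathcal F.
$$

*Proof.* Let $U_\pm=U\cap\{\sum_a\rho_a=\pm\sum_a\beta_a\}$. It suffices to show that the vectors $(f(\zeta))_{f\in\mathcal F}$, $\zeta\in U_+$, generate $\mathbb R^{\mathcal F}$ as a convex cone. We can then write each coordinate vector and its negative as a finite nonnegative combination, and let $Z$ contain the types used.

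Suppose that the cone is proper. It then lies in a closed half-space, so some nonzero $F\in\mathrm{span}\,\mathcal F$ is nonnegative on $U_+$. Since $F$ is odd in $\rho$, it is nonpositive on $U_-$.

Every point of $U_+\cap U_-$ is thus a zero of $F$, a minimizer on $U_+$ and a maximizer on $U_-$. At such a point the gradient of $F$ in $(\rho,\beta)$ is orthogonal to two distinct hyperplanes, and so it vanishes.

Write $F=\sum_jy^jF_j(\rho,\beta)$. Because $y$ ranges over an open set, each $F_j$ vanishes together with its gradient on a relatively open part of

$$
V=\Big\{\sum_a\rho_a=\sum_a\beta_a=0\Big\}.
$$

Since these are polynomials, they vanish on all of $V$.

As $|j|<q$, some action $a$ has $j(a)\le1$. Then $F_j$ is affine in $(\rho_a,\beta_a)$. Whatever the other coordinates are, some choice of $(\rho_a,\beta_a)$ puts the point in $V$. There this affine function and its gradient both vanish. Hence $F_j\equiv0$ for every $j$, a contradiction. ∎

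### Step 2: The decision process

For $0\le\ell\le L$, set

$$
\Lambda=S^{-1/(2q-1)},\quad\vartheta=\frac1{\log S},\quad t_\ell=S^{-(2/3)^{L-\ell}},\quad p_\ell=\frac{t_\ell}{4t_0},\quad b_\ell=\frac1A\Big(\frac\gamma2\Big)^{2(L-\ell)}.
$$

Note that $S\Lambda=S^\alpha$, $S\Lambda^{2q-1}=1$, $t_{\ell+1}=t_\ell^{3/2}$ and $t_L=1/S$.

The states are a root $o$, a relay $o'$, gates $o_0,\dots,o_L$, and, for each $\ell<L$, a set of *leaves of level $\ell$*. Each leaf $i$ has a balanced type $(z_i,\rho_i,\beta_i)$, chosen in Step 3.

*Policies.* Add actions $*_1,\dots,*_N$ outside $\mathbb A_0$. The target is uniform on $\mathbb A_0$. At leaves, agent $k$ is uniform on $\mathbb A_k$. Elsewhere it takes $*_k$ with probability $1/2$ and is otherwise uniform on $\mathbb A_k$. Thus $\phi_k\ge\pi/2$ on $\mathbb A_k$.

*Features.* Define $x_o$ by

$$
x_o=\gamma\Big(1-\sum_\ell p_\ell\Big)x_o+\gamma\sum_\ell p_\ell b_\ell.
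$$

Then $x_o\to\gamma b_0/(4-3\gamma)$, so $\gamma b_0/4<x_o<b_0$ for large $S$. The relay has feature $\gamma x_o$, gate $o_\ell$ has feature $b_\ell$, and every leaf of level $\ell$ has feature $2b_\ell/\gamma-\gamma x_o$. All features lie in $(0,1]$.

From a leaf of level $\ell$, the difference $x_s-\gamma x_{s'}$ equals $\beta_\ell^\downarrow$ if $s'=o$ and $-\beta_\ell^\uparrow$ if $s'=o_{\ell+1}$, where

$$
\beta_\ell^\downarrow=\frac{2b_\ell}\gamma-2\gamma x_o,\qquad\beta_\ell^\uparrow=\frac{2b_\ell}\gamma+\gamma x_o.
$$

These satisfy $2(1-\gamma)b_0\le\beta_\ell^\downarrow\le\min\{\beta_\ell^\uparrow,1/(2A)\}$.

*Transitions.* Rewards are zero unless stated.

- From the root, an action in $\mathbb A_0$ leads to $o_\ell$ with probability $p_\ell$. Action $*_k$ does so with probability $p_{k\ell}$, chosen in Step 4. Otherwise the process stays at the root.
- For $\ell<L$, let $W_\ell=2\sum_i\bar z_i$, summed over the leaves of level $\ell$. From $o_\ell$, an action in $\mathbb A_0$ leads to leaf $i$ of that level with probability $\bar z_i/W_\ell$. Action $*_k$ does so with probability $z_{ik}/W_\ell$. Otherwise the process moves to the relay.
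- The relay leads to the root. The top gate $o_L$ leads to the root with reward $\sigma(b_L-\gamma x_o)$.
- From a leaf of level $\ell$ and type $(z,\rho,\beta)$, action $a\in\mathbb A_0$ has three outcomes. It leads to $o_{\ell+1}$ with probability
$$u_a=\frac{\beta^\downarrow_\ell-\beta_a}{\beta^\downarrow_\ell+\beta^\uparrow_\ell},$$
and to the root with reward $\pm1$ with probability $(1-u_a\pm\sigma\rho_a)/2$. The actions $*_k$ are never used at leaves and lead to the root.

At a leaf, action $a$ gives $\mathbb Er=\sigma\rho_a$ and $\mathbb E[x_s-\gamma x_{s'}]=\beta_a$. Balance is therefore the Bellman equation for $\sigma x$ at that leaf. The equation holds at the other states by the choice of features. Hence $v^\pi=\sigma x$.

Put $c_0=(1-\gamma)b_0/4$. If $\|\rho\|_\infty,\|\beta\|_\infty<c_0$, then all three outcome probabilities are bounded below by a positive constant. Let $Z$ be the set given by Lemma 1 for this $c_0$.

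### Step 3: The leaves

Fix $\ell<L$ and write $t=t_\ell$. The level contains three families of leaves.

*Light leaves.* Since $q\ge3$, each agent $k$ misses some action $a_k\in\mathbb A_0\setminus\mathbb A_k$. Let $e$ denote coordinate vectors. For each $k$, include $\lfloor S/(2NL)\rfloor$ leaves of type

$$
z^{(k)}=N\Lambda t\,e_k,\qquad\rho^{(k)}=A\beta^\downarrow_\ell\Big(2e_{a_k}-\frac1N\sum_le_{a_l}\Big),\qquad\beta^{(k)}_a=\beta^\downarrow_\ell\ \text{ for all }a.
$$

These types are balanced. They have $u_a=0$ and $|\rho_a|\le1$, so the outcome probabilities are valid. Since $y^{(k)}_l=\Lambda t(N\mathbb 1\{k=l\}+1)/2$, we obtain

$$
\sum_ky_l^{(k)}\rho^{(k)}=N\Lambda tA\beta^\downarrow_\ell\,e_{a_l}.
$$

This vector vanishes on $\mathbb A_l$. Thus every $f\in\mathcal F$ of order one sums to zero over the light leaves. Consequently, for every $f\in\mathcal F$ of order $m$, the sum over the light leaves has the form $-\Lambda^mh_f$ with $h_f=O(St^2)$.

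*Correcting leaves.* Apply Lemma 1 to these numbers $h_f$. For each $\zeta=(z,\rho,\beta)\in Z$, include $\lfloor\omega_\zeta\rfloor=O(St^2)$ leaves of type $(\Lambda z,\rho,\beta)$. Only rounding errors remain, so

$$
\sum_{i\text{ light or correcting}}f(z_i,\rho_i,\beta_i)=O(\Lambda)\qquad\text{for all }f\in\mathcal F.\tag{5}
$$

*Masking leaves.* Include $M_\ell=\lfloor S\Lambda t^2\rfloor$ leaves with $z=(\vartheta,\dots,\vartheta)$ and $\rho=\beta=0$.

Over all levels there are at most $S/2+o(S)$ states. The light leaves contribute the same amount $\Theta(S\Lambda t)$ to $\sum_iz_{ik}$ for every $k$, while the other leaves contribute $O(S\Lambda t^2)$. Hence

$$
W_\ell=\Theta(S\Lambda t_\ell),\qquad\sum_iz_{ik}/W_\ell=\tfrac12+O(t_\ell),
$$

and the gate probabilities are valid.

Finally, assign the types of each level to its leaf labels by a uniformly random permutation, independently across levels. The features and policies depend neither on these permutations nor on $\sigma$.

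### Step 4: Stationary distributions

Let $\eta_\ell$ and $\eta_{k\ell}$ be the probabilities of moving from $o_\ell$ to $o_{\ell+1}$ in two steps under $\pi$ and $\phi_k$, respectively. Light leaves never lead upward, so both are $O(t_\ell)$.

Under $\pi$, the expected number $m_\ell$ of visits to $o_\ell$ between successive visits to the root satisfies

$$
m_0=p_0,\qquad m_{\ell+1}=p_{\ell+1}+m_\ell\eta_\ell.
$$

Since $t_\ell^2=o(t_{\ell+1})$, induction gives $m_\ell=(1+o(1))p_\ell$. Set

$$
p_{k0}=p_0,\qquad p_{k,\ell+1}=p_{\ell+1}+2m_\ell(\eta_\ell-\eta_{k\ell})=(1+o(1))p_{\ell+1}.
$$

These are valid probabilities. Agent $k$ moves from the root to $o_\ell$ with probability $(p_\ell+p_{k\ell})/2$. By induction, its expected numbers of gate visits are also exactly $m_\ell$.

Every visit to a gate below the top is followed by one visit to a leaf or to the relay. The target and all agents therefore have the same mean return time to the root, namely $1+2\sum_{\ell<L}m_\ell+m_L\to3/2$. All their chains are irreducible and aperiodic.

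It follows that $d_k$ and $d^\pi$ agree at the root and the gates, with $d^\pi(o)\to2/3$ and $d^\pi(o_\ell)=\Theta(t_\ell/t_0)$. At a leaf $i$ of level $\ell$,

$$
d_k(i)=d^\pi(o_\ell)\,y_{ik}/W_\ell,\qquad d^\pi(i)=d^\pi(o_\ell)\,\bar z_i/W_\ell.
$$

This proves (4) at the leaves, and hence at the relay by normalization. Moreover, $y_{ik}\ge\bar z_i/2$ and $d_k(o')/d^\pi(o')\to1$. Assumptions 2 and 3 thus hold with $\kappa=2$ and $R=1$.

### Step 5: The sign cannot be detected

Give each agent a Poisson number of samples with mean $\nu=2S\Lambda t_0=2S^{\alpha-(2/3)^L}$. With probability $1-o(1)$, every agent receives at least $\nu/2$ samples. The counts of the possible records $(k,s,a,r,s')$ are independent Poisson variables, and they are sufficient statistics.

The expected number of samples starting at $o_L$ is $O(S\Lambda t_L)=O(\Lambda)\to0$. Every other record that involves no leaf has a law independent of $\sigma$ and of the permutations. No record involves two leaves. It is therefore enough to treat each level separately.

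Fix $\ell<L$, and write $t=t_\ell$ and $\psi=\nu d^\pi(o_\ell)/W_\ell=\Theta(1)$. Collect the counts of the records that enter or leave a given leaf into a vector $c$, whose dimension does not depend on $S$. Its mean vector $\mu$ has the following entries:

- $\psi\bar z/(2|\mathbb A_k|)$, for entry by agent $k$ with an action $a\in\mathbb A_k$;
- $\psi z_k/2$, for entry by agent $k$ with $*_k$;
- $\psi y_k/|\mathbb A_k|$ times the outcome probability, for each exit by agent $k$ with an action $a\in\mathbb A_k$.

Each entry is a linear combination, with bounded coefficients, of admissible monomials of order one evaluated at $(z,\sigma\rho,\beta)$. Write $|\mu|$ for the sum of the entries.

*Reduction to a histogram.* The random permutation makes the leaves exchangeable. Given the histogram of their nonzero count vectors, the assignment of vectors to labels is uniform, whatever $\sigma$ is. So the histogram is sufficient.

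Among the leaves of one type, the number with a nonzero vector is binomial, with success probability $O(\vartheta)$, and those vectors are i.i.d. The total variation distance between $\mathrm{Bin}(m,p)$ and $\mathrm{Poi}(mp)$ is at most $p$ [17], and the number of types is bounded. Up to an error $O(\vartheta)$ in total variation, the histogram therefore has independent Poisson entries with means

$$
H_c^\sigma=\sum_ie^{-|\mu_i|}\frac{\mu_i^c}{c!},\qquad c\ne0.
$$

By the Hellinger bound for Poisson laws, the squared total variation distance between these two Poisson families is at most

$$
D=\sum_{c\ne0}\frac{(H_c^+-H_c^-)^2}{H_c^++H_c^-}.
$$

*The numerator.* Masking leaves do not contribute to $H_c^+-H_c^-$. There are $O(S)$ light leaves, with $|\mu|=O(\Lambda t)$, and $O(St^2)$ correcting leaves, with $|\mu|=O(\Lambda)$. For $|c|\ge q$ this gives

$$
|H_c^+-H_c^-|\le St^2(C\Lambda)^{|c|}/c!.
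$$

For $1\le|c|<q$, replace $e^{-|\mu|}$ by its Taylor polynomial of degree $q-1-|c|$. The total error is $O(St^2\Lambda^q)$. What remains is a bounded combination of admissible monomials of order less than $q$. The even ones cancel between the two signs, and the odd ones sum to $O(\Lambda)$ by (5).

With $E=St^2\Lambda^q+\Lambda$, both cases give

$$
|H_c^+-H_c^-|\le E\,C^{|c|}\Lambda^{\max\{|c|-q,0\}}/c!.\tag{6}
$$

*The denominator.* Suppose first that $M_\ell=0$. Then $S\Lambda t^2<1$, so $E\le2\Lambda$ and

$$
D\le\sum_c|H_c^+-H_c^-|=O(\Lambda).
$$

Suppose now that $M_\ell\ge1$, so that $M_\ell\ge S\Lambda t^2/2$. Every entry of $\mu$ at a masking leaf is $\Theta(\vartheta)$. Hence $H_c^\sigma\ge M_\ell(\vartheta/C)^{|c|}/c!$. Combining this with (6), and using $\Lambda^2\le\vartheta\le1$ and $S\Lambda^{2q-1}=1$, we obtain

$$
D\le\frac{E^2}{M_\ell\,\vartheta^q}\sum_c\frac{C^{|c|}}{c!}\le C\,(t^2+\Lambda^2)\log^qS\longrightarrow0.
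$$

There are only $L$ levels. The laws of the data under the two signs, averaged over the permutations, are therefore at total variation distance $o(1)$.

On the other hand, $d^\pi(o)\ge1/2$ for large $S$. An estimate with error at most $\epsilon_L=\gamma b_0/8$ thus satisfies

$$
|\hat v(o)-\sigma x_o|\le\sqrt2\,\epsilon_L<x_o,
$$

so the sign of $\hat v(o)$ is $\sigma$. A successful estimator using at most $\nu/2$ samples per agent would identify $\sigma$ with probability at least $2/3-o(1)$. This is impossible, and the bound on $n^\star$ follows.

### Step 6: Trajectories

Let the repertoires be disjoint, and modify the gates below the top as follows. Agent $k$ is uniform on $\mathbb A_k$. Every action in $\mathbb A_k$ leads to leaf $i$ with probability $y_{ik}/W_\ell$, and otherwise to the relay. The target takes each action in $\mathbb A_k$ with probability $1/(N|\mathbb A_k|)$.

The state transition matrices of the target and the agents are unchanged. So are the values and the stationary distributions, and Assumption 2 still holds. For each agent, the action taken at these gates is now independent of what follows.

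Call the two steps starting at such a gate a *passage*. Take agent $k$'s exit records at level $\ell$ from Step 5. Add an independent Poisson number of passages through the relay, with mean $\nu d^\pi(o_\ell)(1-\sum_iy_{ik}/W_\ell)$. Attach independent uniform gate actions, and put the records in random order. This procedure uses neither $\sigma$ nor the permutations. It produces a Poisson number of i.i.d. passages with mean

$$
\nu d^\pi(o_\ell)\ge S^{\alpha-2/3}/C\longrightarrow\infty.
$$

A trajectory of length $n=o(\nu)$ started at the root makes at most $nm_\ell=o(\nu d^\pi(o_\ell))$ visits to $o_\ell$ in expectation. By Markov's inequality, with probability $1-o(1)$ it avoids $o_L$ and needs no more passages than are available. All its other transitions have laws independent of $\sigma$ and of the permutations.

The $N$ trajectories can therefore be simulated from the data of Step 5, up to total variation error $o(1)$. They cannot reveal $\sigma$ either. ∎
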